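# The Smoothness Needed for Convergence of Kernelized Iteratively Re-weighted Least Squares in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust kernel cross-covariance operator (robust kernel CCO) is computed by kernelized iteratively re-weighted least squares (KIRWLS). The iterates are known to approach the set of stationary points, which does not imply that they have a limit. We determine, up to a factor of two and an additive constant, how smooth the loss must be to guarantee a limit when the data lie in a plane. The answer grows linearly with the number $n$ of distinct data points. First, for every $n\ge18$ we construct $n$ points and a loss of class $C^{n-16}$, satisfying all the usual assumptions, for which KIRWLS started from uniform weights oscillates forever. The robust kernel canonical correlation computed from the iterates has lower limit zero and a positive upper limit. Second, we prove that a loss of class $C^{2n}$ always gives convergence for $n$ planar points. Since KIRWLS is a mean shift iteration, the convergence statement of Comaniciu and Meer fails already in the plane, and no fixed finite degree of smoothness repairs it.

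**Keywords:** Robustness, Kernel cross-covariance operator, Re-weighted least squares, Mean shift, Smoothness threshold.

## 1. Introduction

Robust kernel methods replace an average of feature vectors by an M-estimate. Kim and Scott [2] did this for the kernel mean element. Alam, Fukumizu and Wang [1] extended it to covariance and cross-covariance operators, and built a robust kernel canonical correlation analysis (robust kernel CCA) on them. All these estimates are computed by KIRWLS. Theorem 3.3 of [1] states that the objective decreases and that the distance from the iterates to the stationary set tends to zero. Convergence to a single operator is obtained there under strict convexity, which redescending losses lack. We ask how far this theorem can be strengthened.

The same recursion is known in pattern recognition as mean shift. Comaniciu and Meer [3] asserted that it converges for every convex decreasing kernel profile, but Li, Hu and Wu [4] found an error in the proof. Aliyari Ghassabeh [5] proved convergence in one dimension. The closest results to ours are those of Yamasaki and Tanaka, who proved convergence for analytic kernels [6] and for subanalytic kernels with Lipschitz gradient [7]. Pal [8] treated positive definite kernels at large bandwidths. The general question is still described as open in [8, 9].

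Smooth functions on which descent methods oscillate are well known [10, 11]. They do not settle this question, because a KIRWLS objective is a finite sum of translates of one radial function. Changing the loss at one radius changes the objective along entire circles, so the objective cannot be edited locally.

This paper makes two contributions. First, we construct non-convergent runs in dimension two, with losses of any prescribed finite smoothness. Each additional derivative costs one data point. Second, we show that this cost has the right order, because $2n$ derivatives always suffice.

Both proofs borrow an idea from another subject. The construction uses fine oscillations whose nonlinear averages act on a large scale, in the spirit of Nash's corrugations [12]. The upper bound uses Abel's method of turning a functional equation into differential equations, and the associated connection from web geometry [13, 14].

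Section 2 reviews the algorithm. Sections 3 and 4 state the lower and upper bounds, and Section 5 concludes. The proofs are in the appendix.

## 2. Robust kernel (cross-) covariance operator and KIRWLS

### 2.1. Basic notation

Let $z_1,\dots,z_n$ be the distinct values among the centered feature tensors $\tilde\Phi(X_j)\otimes\tilde\Phi(Y_j)$, with multiplicities $m_1,\dots,m_n$. For the kernel mean element, take the feature vectors instead. We call the sample **planar** if the $z_i$ lie in an affine plane.

Let $\zeta$ be a loss and $\varphi(t)=\zeta'(t)/t$ its weight function. We call $\zeta$ **admissible** if $\varphi$ is non-increasing and the four assumptions of [1] hold:

1. $\zeta$ is non-decreasing, $\zeta(0)=0$, and $\zeta(t)/t\to0$ as $t\to0$.
2. $\varphi$ exists and is finite.
3. $\zeta'$ and $\varphi$ are continuous and bounded.
4. $\varphi$ is Lipschitz.

A loss is of class $C^r$ if it has $r$ continuous derivatives on $(0,\infty)$.

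Write $2\zeta(t)=G(t^2)$ and $g=G'$, so that $\varphi(t)=g(t^2)$. Put
$$s_i(\theta)=\|\theta-z_i\|^2,\qquad J=\sum_i m_iG(s_i),\qquad W=\sum_i m_ig(s_i).$$
A **run** of KIRWLS starts at a point $\theta_0$ with $W(\theta_0)>0$ and follows
$$\theta_{h+1}=\frac{\sum_i m_i\,g(s_i(\theta_h))\,z_i}{W(\theta_h)}=\theta_h-\frac{\nabla J(\theta_h)}{2W(\theta_h)}.\tag{1}$$
The uniform initial weights of [1] make $\theta_0$ the sample mean.

### 2.2. Known convergence properties

The following facts are standard [1, 2, 7, 10].

**Lemma 2.1.** *For an admissible loss, $J(\theta_h)$ is non-increasing and $\theta_{h+1}-\theta_h\to0$. The set $K$ of limit points is compact and connected, consists of stationary points, and lies in a level set of $J$. If, near some $\theta^*\in K$,*
$$\|\nabla J\|\ge c\,|J-J(\theta^*)|^{\beta}\qquad\text{with } c>0,\ 0<\beta<1,\tag{2}$$
*then the run converges.*

By Łojasiewicz's theorem [15], (2) holds whenever $J$ is real analytic near $\theta^*$.

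## 3. Lower bound on the smoothness of the loss

### 3.1. Non-convergence in the plane

**Theorem 3.1.** *For every $n\ge18$ there are distinct points $z_1,\dots,z_n\in\mathbb R^2$ and an admissible loss of class $C^{n-16}$ with the following properties. The loss is quadratic near zero and constant for large arguments. For every $\theta_0$ in an open neighborhood of the sample mean, the limit set of the run contains a non-degenerate circular arc through the origin.*

Thus the conclusion of [1, Theorem 3.3] cannot be improved to convergence of the iterates. The failure is not caused by an exceptional starting point.

In the construction, the iterates descend towards a circle and meet an infinite sequence of thin gutters. Each gutter carries them a fixed distance sideways before releasing them, and successive gutters run in opposite directions. The difficulty is to tilt a gutter along its whole length with a perturbation that almost vanishes on the circle, where the later gutters must lie. We do this by making the gutter oscillate rapidly. The mean cube of the oscillation supplies the tilt, and its mean square determines the point of release.

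### 3.2. Consequences for robust kernel CCA and mean shift

For a regularization parameter $\kappa>0$ and fixed positive semidefinite covariance estimates, the canonical correlation obtained from the $h$th iterate of the robust kernel CCO is
$$\hat\rho_h=\big\|(\hat\Sigma_{XX}+\kappa I)^{-1/2}\,\theta_h\,(\hat\Sigma_{YY}+\kappa I)^{-1/2}\big\|.$$

**Corollary 3.1.** *For every $r\ge2$ there are a sample in $\mathbb R^2\times\mathbb R$ and an admissible $C^r$ loss such that, with linear kernels, robust centering and uniform initial weights,*
$$0=\liminf_h\hat\rho_h<\limsup_h\hat\rho_h$$
*for every $\kappa>0$ and every choice of $\hat\Sigma_{XX}$ and $\hat\Sigma_{YY}$.*

**Corollary 3.2.** *In every dimension at least two and for every $r\ge2$, there are a finite sample and a convex, non-increasing, compactly supported $C^r$ kernel profile for which mean shift fails to converge from an open set of starting points.*

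## 4. Upper bound on the smoothness of the loss

The samples in Theorem 3.1 grow with the smoothness. The next theorem shows that they must.

**Theorem 4.1.** *For a planar sample with $n$ distinct points and an admissible loss of class $C^{2n}$, every run converges.*

No general position of the points is assumed, and stationary points need not be isolated.

Let $r(n)$ be the least integer $r$ such that every run converges, for every admissible $C^r$ loss and every planar sample with $n$ distinct points. The two theorems give
$$n-15\;\le\; r(n)\;\le\; 2n\qquad(n\ge18).$$

## 5. Concluding remarks and future research

In two dimensions, smoothness of the loss guarantees convergence of KIRWLS only when the number of derivatives is proportional to the number of distinct observations. The losses of Theorem 3.1 are designed for their samples. The argument of [7] still gives convergence for piecewise polynomial losses such as those of Huber, Hampel and Tukey.

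We have not determined the leading constant of $r(n)$. Theorem 4.1 makes no claim about samples that span three or more dimensions.

## Appendix A: Proofs

### A.1. Proof of Lemma 2.1

Concavity of $G$ gives
$$J(\theta_h)-J(\theta_{h+1})\ge W(\theta_h)\|\theta_{h+1}-\theta_h\|^2=\tfrac12\|\nabla J(\theta_h)\|\,\|\theta_{h+1}-\theta_h\|.$$
The function $W$ vanishes exactly where $J=\sum_i m_i\sup G$. Hence $W$ is bounded below on the part of the convex hull of the data where $J\le J(\theta_0)$. This compact set contains $\theta_h$ for $h\ge1$. It follows that the steps and the gradients tend to zero, which gives the assertions about $K$.

Put $\delta_h=J(\theta_h)-J(\theta^*)$. If some $\delta_h=0$, the run is constant from then on. Otherwise, whenever (2) applies at $\theta_h$,
$$\delta_h^{1-\beta}-\delta_{h+1}^{1-\beta}\ge\tfrac12c(1-\beta)\|\theta_{h+1}-\theta_h\|.$$
Summing from a late iterate close to $\theta^*$ shows that the run stays near $\theta^*$ and has finite length. ∎

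### A.2. Proof of Theorem 3.1

Put $r=n-16\ge2$ and $p=r+5$. All multiplicities are one.

**Step (i): a locally constant objective.** Take the $r+9$ collinear points
$$o=(0,1),\qquad o_k=\big(1/(1+k),\,1\big),\quad 0\le k\le p+2.$$
Add six points $\rho_je_j$, where the unit vectors $e_j$ form a regular hexagon. Choose the radii $\rho_j\in(0,1/6)$ distinct and such that these six points lie on no conic. Call all these points $z_1,\dots,z_{n-1}$. Their norms are distinct.

A polynomial of degree at most three that vanishes at all of them is divisible by the equation of the line. The quotient vanishes at the six other points, so the polynomial is zero. By duality, the cubes of the linear forms
$$L_i(\theta,t)=t-2\langle z_i,\theta\rangle$$
span all cubic forms in $(\theta,t)\in\mathbb R^3$.

There are positive numbers $w_i,\beta_i$, with $w_i$ strictly decreasing in $\|z_i\|$, such that
$$\sum_i w_iz_i=0,\qquad 2\sum_i\beta_iz_iz_i^T=W_0I,\qquad W_0=\sum_iw_i.$$
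For the six points alone, $w_j=1/\rho_j$ and $\beta_j=W_0/(6\rho_j^2)$ work. Give the other points $w_i=\delta/\|z_i\|$ and $\beta_i=\delta$, with $\delta$ small. An $O(\delta)$ correction at the six points restores the equations, because the $e_j$ span the plane and the $e_je_j^T$ span the symmetric matrices.

For some linear form $L$ we now have
$$\sum_i\big(w_iL_i-\tfrac12\beta_iL_i^2\big)=W_0(t-\|\theta\|^2)-tL.$$
Choose $\gamma_i$ with $\sum_i\gamma_iL_i^3=\|\theta\|^2L$. Then
$$\sum_i\big(w_iL_i-\tfrac12\beta_iL_i^2+\gamma_iL_i^3\big)=(t-\|\theta\|^2)(W_0-L).\tag{3}$$

On small disjoint closed intervals $I_i$ centered at $\|z_i\|^2$, define
$$g_0(\|z_i\|^2+\sigma)=w_i-\beta_i\sigma+3\gamma_i\sigma^2.$$
There $g_0>0$ and $g_0'<0$. By the ordering of the $w_i$, this extends to a smooth non-increasing function that is constant near $0$ and vanishes on $[3,\infty)$. Let $G_0(s)=\int_0^sg_0$. Since $s_i-\|z_i\|^2=L_i(\theta,\|\theta\|^2)$, identity (3) shows that $\sum_iG_0(s_i)$ is constant near the origin.

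Near the origin we use the analytic coordinates
$$x=\|\theta-o_0\|^2-2,\qquad y=\|\theta-o\|^2-1.$$
They satisfy
$$x+ky=(1+k)\big(\|\theta-o_k\|^2-\|o_k\|^2\big).$$
By perturbing $G_0$ inside the intervals $I_i$, we can therefore give the objective the local form
$$J=\text{const}+\psi(y)+\sum_{k=0}^{p+2}\psi_k(x+ky).\tag{4}$$

**Step (ii): one gutter.** Fix a small $b>0$, put $d=b^{2/5}$, and define
$$V(x,Z)=Z^3+3(e^{-6b}-e^{-2x})Z+\tfrac34e^{-3x}.$$
For $b$ small enough, $10d^3\le b/2$ and the following hold on $|x|\le8b$:
$$\begin{aligned}
&V_Z\ge2Z^2&&\text{if }|Z|\ge d/2,\\
&V_x\le-2,\quad |V_Z|\le4d^2&&\text{if }|Z|\le d,\\
&V_Z\ge b&&\text{if }x\ge4b,\\
&V_Z\le-b&&\text{if }x\le2b,\ |Z|\le b.
\end{aligned}\tag{5}$$

We work in $Q=\{|x|\le8b,\ 0<y\le y_0\}$, where $y_0$ is chosen after $b$. Both are small enough that each $s_i(\overline Q)$ lies in the interior of $I_i$. From now on, constants $c,C$ may depend on $r$, $b$ and the choices in Step (i). The symbol $o(1)$ denotes a quantity that tends to zero with $y_0$, uniformly over the gutters.

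For a height $\ell\le y_0/4$, put
$$\varepsilon=\ell^{9/4},\qquad\alpha=\varepsilon^3\ell^{r-2}=\ell^{r+19/4},$$
$$v=\frac{y-\ell}{\varepsilon},\qquad B(x)=e^{-x}\Big(\cos\frac x\ell-\cos\frac{2x}\ell\Big),\qquad Z=v+B(x).$$
Expanding in $v$ gives
$$\begin{aligned}V(x,Z)={}&v^3+3e^{-6b}v\\&+3Bv^2+3(B^2-e^{-2x})v+\big[B^3+\tfrac34e^{-3x}+3(e^{-6b}-e^{-2x})B\big].\end{aligned}\tag{6}$$
The function $\cos X-\cos2X$ has mean $0$, mean square $1$ and mean cube $-3/4$. So the second line of (6) has no non-oscillating terms. It is a linear combination, with coefficients independent of $\ell$, of terms
$$v^je^{\lambda x},\qquad 0\le j\le2,\quad \lambda=-a+\mathrm i\omega/\ell,\quad a\in\{1,2,3\},\quad \omega\in\{\pm1,\dots,\pm6\}.$$

For each such term choose
$$E(y)=(e^{\lambda y}-1)^p\,q(e^{\lambda y}),\qquad \deg q\le2,$$
with the same value and first two derivatives at $y=\ell$ as $((y-\ell)/\ell)^j$. As $\ell\to0$ we have $\lambda\ell\to\mathrm i\omega$, and $e^{\mathrm i\omega}\ne1$. Hence the polynomial $q$ exists and has bounded coefficients.

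In the second line of (6), replace $v^je^{\lambda x}$ by $(\ell/\varepsilon)^jE(y)e^{\lambda x}$. This is a combination of the functions $e^{\lambda(x+ky)}$ with $0\le k\le p+2$. Take the real part of the total and multiply by $\alpha$. The result has the form
$$S_\ell(x,y)=\sum_{k=0}^{p+2}\psi_{k,\ell}(x+ky).$$
Since $\alpha(\ell/\varepsilon)^2=\varepsilon\ell^r$, we have $\|\psi_{k,\ell}\|_{C^r}\le C\varepsilon$ on bounded intervals, and on $Q$
$$|\partial_xS_\ell|\le C\varepsilon\ell^{r-1}\min(1,y/\ell)^p,\qquad|\partial_yS_\ell|\le C\varepsilon\ell^{r-1}\min(1,y/\ell)^{p-1}.\tag{7}$$

Let $R=S_\ell+\alpha(v^3+3e^{-6b}v)-\alpha V(x,Z)$ be the replacement error. Since $E'''=O(\ell^{-3})$, Taylor's formula gives, for $|y-\ell|\le\ell$,
$$|\partial_xR|\le C\alpha\,\frac{\varepsilon}{\ell^2}\,|v|^3,\qquad|\partial_yR|\le C\,\frac{\alpha}{\ell}\,v^2.\tag{8}$$

We call this a rightward gutter. A leftward gutter is built in the same way from $B(-x)$ and $V(-x,Z)$, and satisfies the same estimates.

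**Step (iii): the loss.** Choose heights $\ell_1=y_0/4$ and $\ell_{m+1}\le\ell_m/4$, with rightward gutters for odd $m$ and leftward gutters for even $m$. The $m$th *layer* is $\{|y-\ell_m|\le\ell_m/2\}$, and its *core* is $\{|y-\ell_m|\le\ell_m/4\}$. Let the heights decrease so fast that on the $m$th layer
$$\sum_{m'\ne m}|\partial_xS_{\ell_{m'}}|\le\alpha_m\ell_m^{1/8},\qquad\sum_{m'\ne m}|\partial_yS_{\ell_{m'}}|\le\alpha_m/\ell_m.\tag{9}$$
This is possible by (7). Once the earlier heights are fixed, their contributions are $O(\ell_m^p)$ and $O(\ell_m^{p-1})$, and $\ell_m^p=\alpha_m\ell_m^{1/4}$. The contribution of a later gutter tends to zero with its height.

Put $\psi_k=\sum_m\psi_{k,\ell_m}$. These series converge in $C^r$, with norms $o(1)$.

Define $\psi(y)=0$ for $y\le0$, and $\psi'(y)=y^r$ for $y>0$ outside the layers. On the layer at height $\ell$, put
$$\psi'(y)=(1-\chi)\,y^r+\chi\,\frac{3\alpha}{\varepsilon}\,(v^2+e^{-6b}).$$
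Here $\chi\in[0,1]$ is a fixed smooth function of $y/\ell$, supported in the layer and equal to $1$ on the core. Since $(\alpha/\varepsilon)v^2=\ell^{r-2}(y-\ell)^2$, we get $|\psi^{(j)}(y)|\le Cy^{r+1-j}$ for $j\le r$. Thus $\psi\in C^r$. Cut $\psi$ off between $2y_0$ and $3y_0$, so that its $C^2$ norm is $O(y_0^{r-1})$.

Add these functions to $G_0$ as in (4), using fixed cutoffs for the $\psi_k$ that do not affect $Q$. The perturbation is supported in the intervals $I_i$ and has $C^2$ norm $o(1)$. Hence $g$ remains non-negative and non-increasing. It is also $C^1$, constant near zero, and zero on $[3,\infty)$. The loss is therefore admissible and of class $C^r$. On $Q$, the total weight $W$ lies between two positive constants.

**Step (iv): the gradient.** On a core, $J$ is a constant plus $\alpha V(x,Z)+R$ plus the terms bounded in (9). Define the $m$th *band* as $Q\cap\{|Z_m|\le d\}$. It lies within $O(\varepsilon_m)$ of the height $\ell_m$.

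*Inside a band*, use the coordinates $(x,Z)$. The coordinate derivatives are $\partial_x-\varepsilon B'\partial_y$ and $\varepsilon\partial_y$. Since $B'=O(1/\ell)$ and $\varepsilon/\ell^2=\ell^{1/4}$, estimates (8) and (9) give
$$J_x=\alpha(V_x+o(1)),\qquad J_Z=\alpha(V_Z+o(1)).\tag{10}$$
Write $\Delta$ for the change in one step of (1). We have $\|\nabla Z\|\asymp1/\varepsilon$, $\|\nabla^2Z\|\le C/\varepsilon$ and $\|\Delta\theta\|\le C\alpha/\varepsilon$. Therefore
$$\Delta Z=-\frac{\alpha\|\nabla Z\|^2}{2W}\,\big(V_Z+o(1)\big)=o(1),\qquad|\Delta x|\le C\alpha/\varepsilon.\tag{11}$$

*Away from the middle of the bands*, that is, where $|Z_m|\ge d/2$ for all $m$, we claim that in the coordinates $(x,y)$
$$\partial_yJ>0,\qquad|\partial_xJ|\le o(1)\,\partial_yJ.\tag{12}$$
At such a point of a core, $1+|v|\le C|Z|$ and $\varepsilon|v|\le\ell$. So (5), (8) and (9) give
$$\partial_yJ\asymp(\alpha/\varepsilon)Z^2,\qquad|\partial_xJ|\le C(\alpha/\ell)Z^2.$$
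Outside all cores, $\psi'\asymp y^r$, whereas (7) gives
$$\sum_m\|\nabla S_{\ell_m}\|\le Cy^r\sum_m\varepsilon_m/\ell_m=o(1)\,y^r.$$
This proves (12). Wherever (12) holds,
$$\Delta y<0,\qquad|\Delta x|\le C|\Delta y|,\qquad\Delta Z_m<0\ \text{ for every }m.\tag{13}$$

By (5), (10) and (12), $Q$ contains no stationary point. Moreover, $\|\Delta\theta\|\le Cy^r=o(1)\,y$ throughout $Q$, and on a core
$$|\Delta Z|\le C(\alpha/\varepsilon^2)(1+Z^2)\le o(1)(1+|Z|).$$
Thus $y$ stays positive, and a run coming from above cannot jump over a band. It enters the band with $Z>d/2$.

**Step (v): the run.** Suppose a run enters a rightward band from above with $-5b\le x\le b$. While it stays in the band, the following hold.

(a) *It cannot leave through the top.* The steps in $Z$ are $o(1)$, and $Z$ decreases where $Z\ge d/2$.

(b) *The coordinate $x$ never falls more than $b/2$ below an earlier value.* By (5) and (10), $J_x\le-\alpha$ and $|J_Z|\le5\alpha d^2$. Since $J$ does not increase and $Z$ varies by at most $2d$, the fall is at most $10d^3\le b/2$.

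(c) *We have $x\le4b+o(1)$.* Where $x\ge4b$, (5) and (11) give $\Delta Z\le-c\alpha/\varepsilon^2$ and $|\Delta x|\le C\varepsilon|\Delta Z|$. So $x$ changes by $O(\varepsilon)$ over any block of consecutive iterates in this region.

(d) *A step from $Z\ge0$ to $Z<0$ can start only where $x>2b$.* This follows from (11) and the last line of (5).

By (b) and (c), the run does not reach the sides of $Q$. The band is compact and has no stationary point, so by Lemma 2.1 the run leaves it. It leaves through the bottom, with
$$3b/2-o(1)\le x\le4b+o(1).$$
It then descends according to (13). Since $Q$ has no stationary point, it reaches the next band, and $x$ changes by at most $Cy_0=o(1)$ on the way. It therefore enters that band with $b\le x\le5b$, and the mirror image of the argument applies.

Now start anywhere in the open set
$$\mathcal O=\{|x|<b/2,\ y_0/2<y<y_0\}.$$
The run enters the first band with $|x|\le b$. By induction it crosses every band, leaving alternately with $x\ge b$ and $x\le-b$. Since $y\to0$ and the steps tend to zero, its limit set contains $\{y=0,\ |x|\le b\}$. This is a circular arc through the origin.

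**Step (vi): uniform initial weights.** Pick $\theta_0\in\mathcal O$ with $x=0$, so that $\|\theta_0\|=o(1)$, and add the point
$$z_n=n\theta_0-\sum_{i<n}z_i.$$
Its second coordinate is at most $-(r+8)+o(1)$. Hence it has weight zero on $Q$ and does not affect the runs above. The sample mean is now $\theta_0$. ∎

### A.3. Proof of Corollaries 3.1 and 3.2

Take the points and the loss of Theorem 3.1 with $n=r+16$, and use the $2n$ observations $(z_i,1)$ and $(-z_i,-1)$. Both views are symmetric about zero and have positive total weight there, because $g(1)>0$. So the iterations for their robust mean elements stay at zero. The centered tensors are the $z_i$, each occurring twice. The iterates of the robust kernel CCO therefore accumulate both at $0$ and at nonzero points. Since $\hat\rho_h$ is a fixed norm of $\theta_h$, Corollary 3.1 follows.

Recursion (1) is mean shift with unit bandwidth and profile $\int_s^\infty g$. Embed the plane in a space of any higher dimension. One step maps into the plane, continuously in the starting point. The set $\mathcal O$ contains points whose next iterate is also in $\mathcal O$, so all starting points near these give non-convergent runs. ∎

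### A.4. Proof of Theorem 4.1

The case $n=1$ is trivial. Let $n\ge2$, put $G_i=m_iG$, and suppose that $K$ is not a single point.

Below, a *continuum* is a compact connected set with more than one point. We use two standard facts. Every point of a continuum lies in arbitrarily small subcontinua. A continuum contained in a real algebraic curve contains a regular analytic arc of that curve.

By Lemma 2.1, inequality (2) fails at every point of $K$. In particular, $J$ is not analytic near any point of $K$.

**Step (i): all derivatives of $J$ of orders $1,\dots,2n$ vanish on $K\setminus\{z_1,\dots,z_n\}$.** Suppose not. Take a subcontinuum $K_0$ that avoids the data and contains a point where this fails. Let $m\le2n$ be the least positive order for which $D^mJ$ is not identically zero on $K_0$. Then $m\ge2$.

Some partial derivative of order $m-1$ vanishes on $K_0$ and has a nonzero gradient at a point of $K_0$. Hence $K_0$ contains a $C^1$ arc on which $D^mJ\ne0$. Differentiating $D^{m-1}J=0$ along the arc gives $D^mJ(q)=a(q)N(q)^{\otimes m}$, where $N$ is the unit normal and $a\ne0$ is continuous.

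Near an interior point $\theta^*$ of the arc, write $\theta=q+tN(q)$ with $q$ a nearest point of the arc. As $t\to0$, Taylor's formula gives
$$J(\theta)-J(\theta^*)=\frac{a(q)+o(1)}{m!}\,t^m,\qquad\langle\nabla J(\theta),N(q)\rangle=\frac{a(q)+o(1)}{(m-1)!}\,t^{m-1}.$$
This is (2) with $\beta=1-1/m$, a contradiction.

**Step (ii): $K$ contains no line segment.** Suppose it does. Take Cartesian coordinates $(x,y)$ with the segment on $y=0$, and write $z_i=(a_i,b_i)$. Let $q$ be the number of data points on the line, and put $m=n+q-1<2n$. Shrink the segment so that $x\ne a_i$ for all $i$, and so that the ratios $(x-a_i)/b_i$ are distinct for the points off the line.

Let $u(x)$ collect the values $G_i^{(k)}(s_i(x,0))$, with $0\le k<m$ for points off the line and $0\le k<n$ for points on it.

For a point on the line, $\partial_y^kG_i(s_i)$ at $y=0$ vanishes for odd $k$, and is a constant multiple of $G_i^{(k/2)}(s_i)$ for even $k$. Consider the $n-q$ equations
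$$\partial_x^{m-k}\partial_y^kJ=0,\qquad 2q\le k\le m.$$
Points on the line contribute only derivatives of order at most $m-q=n-1$. For points off the line, the coefficient of $G_i^{(m)}$ is $(\partial_xs_i)^{m-k}(\partial_ys_i)^k$. These coefficients form an invertible matrix of Vandermonde type. So these values $G_i^{(m)}(s_i)$ are linear in $u$, with analytic coefficients.

Next consider the $q$ equations
$$\partial_x^{n-j}\partial_y^{2j}J=0,\qquad0\le j<q.$$
They have order at most $m$. For points on the line, the coefficient of $G_i^{(n)}$ is $(x-a_i)^{n-j}$ times a nonzero constant depending only on $j$ and $n$. This matrix is also invertible, so these values $G_i^{(n)}(s_i)$ are linear in $u$ as well.

Thus $u$ solves a linear differential system with analytic coefficients, and is analytic. Since $\partial_xs_i\ne0$, the function $G$ is analytic near the corresponding values of each $s_i$. So $J$ is analytic near a point of $K$, a contradiction.

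**Step (iii): $K$ contains no arc of a circle centered at a data point.** Suppose it does. Identify the plane with $\mathbb C$, with variable $w$. Assume that $z_n=0$ and that the arc lies on $|w|^2=R$ and avoids the data. Put $\nu=n-1$ and, for $i\le\nu$,
$$\sigma_i(w)=(w-z_i)(R/w-\bar z_i),\qquad F_{i,k}(w)=G_i^{(k)}(\sigma_i(w)).$$
Then
$$s_i=\sigma_i(w)+(|w|^2-R)(1-z_i/w).\tag{14}$$
Apply $(w^{-1}\partial_{\bar w})^k$ to $J$ and use Step (i). Along the arc we obtain
$$\sum_{i\le\nu}(1-z_i/w)^kF_{i,k}(w)=\text{const},\qquad0\le k<2\nu.\tag{15}$$
Also $F_{i,k}'=\sigma_i'F_{i,k+1}$, where the prime is the derivative with respect to $w$ along the arc.

Fix $e\in\{0,\nu\}$. For $0\le j<\nu$, differentiate equation (15) with $k=e+j$ exactly $\nu-j$ times. The coefficient of $F_{i,e+\nu}$ is $(1-z_i/w)^{e+j}(\sigma_i')^{\nu-j}$. As $w\to\infty$, this matrix tends to $\big((-\bar z_i)^{\nu-j}\big)$, which is invertible.

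Both $1-z_i/w$ and $\sigma_i'$ are holomorphic at infinity. So a term in which $l\ge1$ derivatives fall on these factors has coefficient $O(|w|^{-l-1})$. Solving the equations gives
$$F_{i,e+\nu}=\sum_{i'\le\nu}\ \sum_{k<\nu}O(|w|^{k-\nu-1})\,F_{i',e+k},\tag{16}$$
with rational coefficients. Therefore the vector $U_e=(w^kF_{i,e+k})_{i\le\nu,\ 0\le k<\nu}$ satisfies a system with rational coefficients,
$$wU_e'=(M+O(1/w))\,U_e,\tag{17}$$
where $M$ is triangular with eigenvalues $0,\dots,\nu-1$.

Pass to a subarc that avoids the poles of these systems and the zeros of the $\sigma_i'$. The solutions extend holomorphically. They continue along a path to a sector at infinity, and all the identities persist. By Gronwall's inequality in the variable $\log|w|$, every nonzero solution of (17) satisfies, far out in the sector,
$$c|w|^{-1/4}\le\|U_e(w)\|\le C|w|^{\nu-3/4}.$$
The upper bound for $e=0$ and (16) give $F_{i,\nu}=O(|w|^{-7/4})$. Cauchy's estimates then give $F_{i,\nu+k}=O(|w|^{-k-7/4})$ in a smaller sector, so $U_\nu=O(|w|^{-7/4})$. The lower bound forces $U_\nu=0$.

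Hence, near a point $\theta^*$ of the subarc, each $G_i(s_i)$ with $i\le\nu$ is a polynomial in $s_i$ of degree less than $\nu$. With these polynomials, (15) becomes an identity between rational functions. Expanding by means of (14) shows that $J$ depends only on $|w|$ near $\theta^*$.

In that neighborhood the run moves along rays from $z_n$. It comes arbitrarily close to $\theta^*$ and leaves a fixed small neighborhood infinitely often, with steps tending to zero. So $K$ contains a radial segment, contrary to Step (ii).

**Step (iv): the remaining case.** By Step (ii), there is a subcontinuum $K_1\subset K$ inside an open disc $D$ that meets no line through two data points. On $D$ the differentials $ds_i$ are pairwise non-proportional, so their $n$th powers are linearly independent.

Put $u=(G_i^{(k)}(s_i))_{i\le n,\ 0\le k<n}$, which is a $C^2$ function on $D$. The tensor $D^nJ$ equals $\sum_iG_i^{(n)}(s_i)(ds_i)^n$ plus terms linear in $u$. Solving for the $G_i^{(n)}(s_i)$ gives matrices $\Omega_1,\Omega_2$ of rational functions, regular on $D$, such that $\partial_au-\Omega_au$ is a combination of $n$th derivatives of $J$ with smooth coefficients. By Step (i),
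$$\partial_au-\Omega_au\ \text{ and its first derivatives vanish on }K_1,\qquad a=1,2.\tag{18}$$
The rows of this system with $k=0$ read $du_{i,0}=u_{i,1}\,ds_i$.

*The set $K_1$ contains no regular analytic arc.* On such an arc $u$ would be analytic by (18), and no $s_i$ would be constant by Step (iii). Then $J$ would be analytic near a point of the arc.

Let $\mathcal L$ be the set of row vectors $\mu$ of rational functions, regular on $D$, with $\mu u=0$ on $K_1$. We claim that $\mathcal L$ is closed under the operations
$$D_a\mu=\partial_a\mu+\mu\Omega_a.$$
On $K_1$ the gradient of $\mu u$ is $\big((D_1\mu)u,(D_2\mu)u\big)$. If it were nonzero somewhere on $K_1$, then $K_1$ would contain an arc of the curve $\mu u=0$. This arc can be parametrized so that
$$\dot\theta=\big(-(D_2\mu)u,\ (D_1\mu)u\big),\qquad\dot u=(\dot\theta^1\Omega_1+\dot\theta^2\Omega_2)u.$$
This is an analytic system in $(\theta,u)$, so the arc would be analytic. The claim follows.

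By (18) and the equality of mixed derivatives, $\mathcal L$ also contains the rows of the curvature
$$\partial_1\Omega_2-\partial_2\Omega_1+\Omega_2\Omega_1-\Omega_1\Omega_2.$$

Choose a maximal family in $\mathcal L$ that is independent over the field of rational functions. It is pointwise independent off an algebraic curve, and $K_1$ is not contained in that curve. Keeping $\mathcal L$ fixed, shrink $D$ and $K_1$ to avoid the curve. The common kernel of $\mathcal L$ is then an analytic vector bundle over $D$, and $u$ takes values in it on $K_1$.

The system $\partial_av=\Omega_av$ preserves this bundle, by the claim, and its curvature vanishes on the bundle. By the Frobenius theorem, after shrinking once more, the bundle has a frame of analytic solutions. Let $P$ be the matrix of this frame, let $\Lambda$ be an analytic left inverse of $P$, and put $\xi=\Lambda u$. On $K_1$ we have $u=P\xi$ and
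$$\partial_a\xi=(\partial_a\Lambda)P\xi+\Lambda(\partial_aP)\xi=\partial_a(\Lambda P)\,\xi=0.$$

The critical values of a real $C^2$ function on a planar domain have measure zero [16]. Since $K_1$ is connected, $\xi$ is constant on $K_1$. Thus $u$ agrees on $K_1$ with an analytic solution $\tilde u$. (If the bundle has rank zero, take $\tilde u=0$.) The relation $d\tilde u_{i,0}=\tilde u_{i,1}\,ds_i$ shows that $\tilde u_{i,0}$ is locally an analytic function of $s_i$. After a last shrinking of $K_1$, each $G_i$ agrees with an analytic function on the interval $s_i(K_1)$.

Finally, $K_1$ contains no analytic arc, so it is not covered by the finitely many circles on which some $s_i$ equals an endpoint of $s_i(K_1)$. Near a point of $K_1$ off these circles, $J$ is analytic. This contradiction completes the proof. ∎
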